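# THE CHEBYSHEV CENTER UNDER $m$ QUADRATIC CONSTRAINTS: A SHARP EIGENVALUE BOUND AND DIMENSION-FREE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest ball containing a set defined by $m$ quadratic inequalities in $\mathbb R^n$ or $\mathbb C^n$. We assume strict feasibility and that some nonnegative combination of the Hessians is positive definite. Beck and Eldar proved that, for two complex constraints, this ball is produced by a convex problem in the Lagrange multipliers. We determine the worst-case gap of that problem for every $m$ and both fields. For fixed Hessians, the supremum over the linear and constant terms of the ratio between its value and the squared Chebyshev radius equals the supremum of $\lambda_d/\lambda_1$ over the positive definite nonnegative combinations of the Hessians. Here $\lambda_j$ is the $j$th smallest eigenvalue, $d=m$ in the real case, and $d=\lceil m/2\rceil$ in the complex case. The Beck–Eldar theorem corresponds to $d=1$. For convex constraints we then obtain guarantees that do not depend on the data. One semidefinite program and $O(m)$ convex quadratically constrained programs give an enclosing ball whose radius is within a factor $\sqrt m+1$ of optimal. A factor $1+\varepsilon$ is reached by solving $2^{O(m\varepsilon^{-2}\log(2/\varepsilon))}$ convex programs, a number independent of $n$.

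**Key words.** Chebyshev center, nonconvex quadratic optimization, semidefinite relaxation, eigenvalue multiplicity, bounded error estimation

**AMS subject classifications.** 90C20, 90C22, 90C26, 15A42

## 1. Introduction.

Suppose that a vector $z\in\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, is observed through several linear models

$$y_j=M_jz+w_j,\qquad \|w_j\|^2\le\eta_j,\qquad j=1,\dots,m-1,$$

and that a prior bound $\|Lz\|^2\le\eta$ is known. The vectors consistent with this information form a set of the type

$$\Omega=\{z\in\mathbb F^n: f_i(z)\le0,\ i=1,\dots,m\},\qquad f_i(z)=z^*A_iz+2\Re(b_i^*z)+c_i, \tag{1}$$

with $A_i=A_i^*$, $b_i\in\mathbb F^n$, and $c_i\in\mathbb R$. We call the $A_i$ the Hessians and, unless stated otherwise, allow them to be indefinite. The worst-case squared error of an estimate $y$, and its least possible value, are

$$V(y)=\max_{z\in\Omega}\|z-y\|^2,\qquad R^2=\min_{y\in\mathbb F^n}V(y). \tag{2}$$

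The minimizer $z_{\rm C}$ is the *Chebyshev center* of $\Omega$, and $R$ is the *Chebyshev radius*. Problem (2) is NP-hard even for an intersection of balls [19].

**1.1. The relaxed Chebyshev center.** Replacing the maximization in (2) by its Lagrangian dual leads to a convex problem in $m$ variables. Its solution gives a ball containing $\Omega$, whose center is called the relaxed Chebyshev center (RCC) [5, 10]. Using their strong duality theorem [4], Beck and Eldar [5, Theorem 3.1] proved that this ball is the smallest one when $\mathbb F=\mathbb C$ and $m=2$. They also showed by example that it need not be when $\mathbb F=\mathbb R$.

Further exact cases rely on special structure. Beck [3] treated $m\le n$ balls in $\mathbb R^n$; see also [19]. Strong duality is known when all Hessians repeat one diagonal block sufficiently often [3, 18]. Foucart and Liao [11] proved exactness for two real constraints built from orthogonal projectors.

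Outside such cases, the bounds for balls [19] and for two real ellipsoids [8] depend on the data. For concentric ellipsoids the gap in the squared radius is $O(\log m)$ [15]. For general convex constraints, the best guarantee in terms of $m$ alone that we know of comes from Dikin ellipsoids. The sharp inclusions of Zhang and Xia [20] give an enclosing ball of radius at most $mR$.

For fixed $m$, the maximization in (2) can be carried out to high accuracy in polynomial time [7], but the degree of the polynomial grows with $m$. Polynomial solvability of (2) for two real ellipsoids is shown in [8].

**1.2. Paper layout and main results.** Section 2 states our two standing assumptions, which are those of [5]: strict feasibility, and the existence of a positive definite nonnegative combination of the Hessians. It also reviews the relaxation and the tools we use.

Section 3 extends [5, Theorem 3.1] to every $m$ and both fields. Each nonnegative combination of the constraints with positive definite Hessian defines an ellipsoid containing $\Omega$, and the relaxation minimizes the longest semiaxis of these ellipsoids. Put

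$$d=m\ \text{ if }\mathbb F=\mathbb R,\qquad d=\lceil m/2\rceil\ \text{ if }\mathbb F=\mathbb C. \tag{3}$$

Theorem 3.1 shows that minimizing the $d$th longest semiaxis gives a *lower* bound on $R$, provided that the constraints are convex or that a certain eigenvalue ratio $\kappa$ is finite. Theorem 3.2 shows, without either proviso, that $\kappa$ is exactly the worst-case gap for the given Hessians. In particular, we characterize the Hessians for which the relaxed ball is always the smallest one.

The ratio $\kappa$ can be infinite. In section 4 we therefore modify the relaxation, assuming convex constraints. Theorem 4.1 lowers the factor $m$ obtained from [20] to $\sqrt m+1$. Theorem 4.2 reaches the factor $1+\varepsilon$ with a number of convex programs that is independent of $n$ and of the data, and is singly exponential in $m$ for fixed $\varepsilon$. In these counts each convex program is taken to be solved exactly.

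Links between eigenvalue multiplicity, topology, and quadratic systems have been developed before, notably in [1, 12]. Our argument is in that spirit but does not use those results.

**1.3. Notation.** The norm $\|\cdot\|$ is Euclidean, and $P_W$ is the orthogonal projector onto a subspace $W$. The eigenvalues of an $n\times n$ Hermitian matrix are $\lambda_1\le\dots\le\lambda_n$, and we set $\lambda_k=+\infty$ for $k>n$. The matrix $X_+$ is obtained from $X$ by replacing its negative eigenvalues by zero. The unit simplex in $\mathbb R^m$ is $\Delta$. For $\alpha\in\mathbb R^m$ we write $f_\alpha=\sum_i\alpha_if_i$ and $A(\alpha)=\sum_i\alpha_iA_i$, and we define $b(\alpha)$ and $c(\alpha)$ in the same way.

## 2. Enclosing ellipsoids and the relaxation: A review.

The following assumptions are in force throughout the paper.

* **(A1)** There is $\tilde z$ with $f_i(\tilde z)<0$ for all $i$. Any such point is called *strictly feasible*.
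* **(A2)** There is $\gamma\in\Delta$ with $A(\gamma)\succ0$.

Let $\sigma=-\max_if_i(\tilde z)>0$ and $\Theta=\{\alpha\in\Delta:A(\alpha)\succ0\}$. For $\alpha\ge0$ with $A(\alpha)\succ0$, completing the square gives

$$f_\alpha(z)=(z-z(\alpha))^*A(\alpha)(z-z(\alpha))-h(\alpha), \tag{4}$$

where

$$z(\alpha)=-A(\alpha)^{-1}b(\alpha),\qquad h(\alpha)=-c(\alpha)+b(\alpha)^*A(\alpha)^{-1}b(\alpha).$$

Since $h(\alpha)=\max_z(-f_\alpha(z))$, the function $h$ is convex and positively homogeneous, and

$$h(\alpha)\ge\sigma\sum_i\alpha_i. \tag{5}$$

The ellipsoid $E(\alpha)=\{z:f_\alpha(z)\le0\}$ contains $\Omega$. Thus $\Omega$ is compact, and $R>0$ by (A1). The $k$th longest semiaxis of $E(\alpha)$ has squared length $h(\alpha)/\lambda_k(A(\alpha))$. We define $\rho_k\ge0$ by

$$\rho_k^2=\inf_{\alpha\in\Theta}\frac{h(\alpha)}{\lambda_k(A(\alpha))}. \tag{6}$$

The relaxation of [5, 10] is the convex problem

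$$\min\{h(\alpha):A(\alpha)\succeq I,\ \alpha\ge0\}. \tag{7}$$

By (5) it has an optimal solution $\bar\alpha$, and by homogeneity $h(\bar\alpha)=\rho_1^2$. The RCC is $\hat z=z(\bar\alpha)$. From (4) we obtain

$$R^2\le V(\hat z)\le\rho_1^2. \tag{8}$$

We say that (7) is *exact* if $\rho_1=R$. In that case $\hat z=z_{\rm C}$. More generally, $V(y)-\|y\|^2$ is convex, and therefore

$$V(y)\ge R^2+\|y-z_{\rm C}\|^2\quad\text{for all }y. \tag{9}$$

The result that we extend is the following. It is not used in our proofs.

**THEOREM 2.1** (see [5, Theorem 3.1] and its proof). *If $\mathbb F=\mathbb C$, $m=2$, and* (A1), (A2) *hold, then* (7) *is exact.*

*Remark* 2.1. The identification of $\mathbb C^n$ with $\mathbb R^{2n}$ turns a complex instance into a real one with the same $V$ and $h$. Each eigenvalue of $A(\alpha)$ then appears twice, so the $m$th eigenvalue of the real matrix is $\lambda_{\lceil m/2\rceil}(A(\alpha))$. Moreover, every real linear functional on $\mathbb C^n$ has the form $\Re(b^*z)$. It therefore suffices to prove all results below for $\mathbb F=\mathbb R$.

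We need two standard facts. The first is Brouwer's theorem applied to the map that sends $\alpha$ to the projection of $\alpha+g(\alpha)$ onto $K$.

**LEMMA 2.1** (see [13]). *Let $K\subseteq\mathbb R^m$ be nonempty, compact, and convex, and let $g:K\to\mathbb R^m$ be continuous. Then some $\alpha\in K$ satisfies $\beta^Tg(\alpha)\le\alpha^Tg(\alpha)$ for all $\beta\in K$.*

**LEMMA 2.2** (see [9, Chapter 4, section 1]). *Let $X$ and $Z\subseteq X\times\mathbb R^n$ be semialgebraic. Suppose that $\dim X\le p$ and that every fiber of $Z$ over $X$ has dimension at most $q$. Then the projection of $Z$ to $\mathbb R^n$ has dimension at most $p+q$. If $p+q<n$, the complement of this projection is dense.*

## 3. The $m$-quadratic Chebyshev center.

With $d$ as in (3), define

$$\kappa=\sup_{\alpha\in\Theta}\frac{\lambda_d(A(\alpha))}{\lambda_1(A(\alpha))}\in[1,\infty]. \tag{10}$$

This number depends only on the Hessians.

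To bound $R$ from below, we must find a point of $\Omega$ far from a given $y$. Each ellipsoid $E(\alpha)$ contains a distant point. If this point can be chosen continuously in $\alpha$, Lemma 2.1 will lead to one that satisfies all the constraints. The farthest point of $E(\alpha)$ may jump as $\alpha$ varies. The next lemma shows that jumps can be avoided if we settle for the $m$th semiaxis.

**LEMMA 3.1.** *Let $\mathbb F=\mathbb R$, $m\le n$, and $t>1$. For every $y$ in a dense subset of $\mathbb R^n$ there is a continuous map $p:\Theta\to\mathbb R^n$ such that*

$$f_\alpha(p(\alpha))=0,\qquad\|p(\alpha)-y\|^2\ge\frac{h(\alpha)}{t\lambda_m(A(\alpha))}\qquad(\alpha\in\Theta). \tag{11}$$

*Proof.* Put

$$N(\alpha)=\big(t\lambda_m(A(\alpha))I-A(\alpha)\big)_+ .$$

This matrix is positive semidefinite and is a continuous semialgebraic function of $\alpha\in\Theta$. Its range is spanned by the eigenvectors of $A(\alpha)$ with eigenvalues less than $t\lambda_m(A(\alpha))$. In particular, its rank is at least $m$.

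Consider the semialgebraic set

$$Z=\{(\alpha,y)\in\Theta\times\mathbb R^n:N(\alpha)(z(\alpha)-y)=0\}.$$

Its fibers over $\Theta$ are affine spaces of dimension at most $n-m$, and $\dim\Theta\le m-1$. By Lemma 2.2, there is a dense set of vectors $y$ for which

$$u(\alpha)=N(\alpha)(z(\alpha)-y)$$

is nonzero for every $\alpha\in\Theta$. For such a $y$ define

$$v(\alpha)=\left(\frac{h(\alpha)}{u(\alpha)^TA(\alpha)u(\alpha)}\right)^{1/2}u(\alpha),\qquad p(\alpha)=z(\alpha)+v(\alpha).$$

The map $p$ is continuous, and $f_\alpha(p(\alpha))=0$ by (4). As $v(\alpha)$ lies in the range of $N(\alpha)$,

$$h(\alpha)=v(\alpha)^TA(\alpha)v(\alpha)\le t\lambda_m(A(\alpha))\|v(\alpha)\|^2 .$$

Finally, $N(\alpha)\succeq0$ gives $(z(\alpha)-y)^Tv(\alpha)\ge0$. Hence $\|p(\alpha)-y\|^2\ge\|v(\alpha)\|^2$, and (11) follows. ∎

**THEOREM 3.1.** *Suppose that* (A1) *and* (A2) *hold, and that either $A_i\succeq0$ for all $i$ or $\kappa<\infty$. Then*

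$$\rho_d\le R\le\rho_1 .$$

*Proof.* The upper bound is (8). For the lower bound we take $\mathbb F=\mathbb R$. We may assume $m\le n$, since otherwise $\rho_m=0$.

Fix $t>1$, and let $y$ and $p$ be as in Lemma 3.1. For $0<\delta\le\lambda_1(A(\gamma))$, the set

$$\Theta_\delta=\{\alpha\in\Delta:A(\alpha)\succeq\delta I\}$$

is a compact convex subset of $\Theta$ containing $\gamma$. Apply Lemma 2.1 on $\Theta_\delta$ with $g_i(\alpha)=f_i(p(\alpha))$. We obtain $\alpha_\delta\in\Theta_\delta$ such that $p_\delta=p(\alpha_\delta)$ satisfies

$$f_\beta(p_\delta)\le f_{\alpha_\delta}(p_\delta)=0\quad\text{for all }\beta\in\Theta_\delta. \tag{12}$$

Taking $\beta=\gamma$ shows that all the points $p_\delta$ lie in the compact set $E(\gamma)$. By (11),

$$\|p_\delta-y\|^2\ge\rho_m^2/t. \tag{13}$$

Suppose first that all $A_i\succeq0$. Let $\bar p$ be a limit point of $p_\delta$ as $\delta\downarrow0$. By (12), $f_\beta(\bar p)\le0$ for every $\beta\in\Theta$. Every $\beta\in\Delta$ with positive entries belongs to $\Theta$, because $A(\beta)\succeq(\min_i\beta_i)A(\gamma)$. Letting $\beta$ tend to the vertices of $\Delta$ gives $\bar p\in\Omega$.

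Suppose next that $\kappa<\infty$. Let $D=\max_{z\in E(\gamma)}\|z-y\|^2$. By (5) and (11),

$$\sigma\le h(\alpha_\delta)\le tD\,\lambda_m(A(\alpha_\delta))\le tD\kappa\,\lambda_1(A(\alpha_\delta)).$$

For $\delta<\sigma/(tD\kappa)$ we therefore have $A(\alpha_\delta)\succ\delta I$. Let $e_i$ be the $i$th vertex of $\Delta$. Then $\beta=(1-s)\alpha_\delta+se_i$ lies in $\Theta_\delta$ for small $s>0$, and (12) reads $sf_i(p_\delta)\le0$. Thus $p_\delta\in\Omega$.

In both cases (13) gives $V(y)\ge\rho_m^2/t$. This holds on a dense set of vectors $y$, and hence for all $y$, since $V$ is continuous. Letting $t\downarrow1$ completes the proof. ∎

We can now determine the worst-case gap of the relaxation.

**THEOREM 3.2.** *Let $A_1,\dots,A_m$ be Hermitian matrices over $\mathbb F$ that satisfy* (A2), *and let $\kappa$ be given by* (10).

(i) *For all $b_i,c_i$ satisfying* (A1), *the RCC $\hat z$ and the optimal value $\rho_1^2$ of* (7) *obey*

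$$R^2\le V(\hat z)\le\rho_1^2\le\kappa R^2,\qquad\|\hat z-z_{\rm C}\|^2\le(\kappa-1)R^2 .$$

(ii) *The supremum of $\rho_1^2/R^2$ over all $b_i,c_i$ satisfying* (A1) *equals $\kappa$.*

*Proof.* (i) If $\kappa=\infty$, only (8) is being asserted. If $\kappa<\infty$, then (6), (10), and Theorem 3.1 give $\rho_1^2\le\kappa\rho_d^2\le\kappa R^2$. The remaining inequalities follow from (8) and (9).

(ii) We take $\mathbb F=\mathbb R$. For $m=1$ we have $\kappa=1$, and (i) suffices. Let $m\ge2$. Fix $\alpha\in\Theta$ with positive entries, and write $\lambda_j=\lambda_j(A(\alpha))$. Such vectors $\alpha$ are dense in $\Theta$. It is therefore enough to construct instances along which the lower limit of $\rho_1^2/R^2$ is at least $\lambda_m/\lambda_1$.

Let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors, and let $W$ be the span of the first $\min\{m-1,n\}$ of them. Set

$$c_i=-\frac{v_1^TA_iv_1}{\lambda_1},\qquad w_i=-1-c_i .$$

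Then $c(\alpha)=-1$ and $\alpha^Tw=0$. Since $1\le\dim W\le m-1$, there is an injective linear map $G:W\to\alpha^\perp\subset\mathbb R^m$ whose range contains $w$, say $Gu_0=w$. Write $(Gu)_i=g_i^Tu$ with $g_i\in W$. Then $\sum_i\alpha_ig_i=0$. For $\tau>0$ consider

$$f_i(z)=z^TA_iz+2\tau g_i^Tz+c_i .$$

We have $f_i(u_0/(2\tau))=-1+O(\tau^{-2})$, so (A1) holds for large $\tau$.

If $\beta$ is feasible for (7), then

$$h(\beta)\ge-c(\beta)=\frac{v_1^TA(\beta)v_1}{\lambda_1}\ge\frac1{\lambda_1}.$$

Hence $\rho_1^2\ge1/\lambda_1$.

Now let $z\in\Omega$ and $u=P_Wz$. The inequality $f_\alpha(z)\le0$ reads $z^TA(\alpha)z\le1$. This bounds $\|z\|$ independently of $\tau$. It also gives $\|z-u\|^2\le1/\lambda_m$, where both sides are zero if $m>n$.

The inequalities $f_i(z)\le0$ now imply $(Gu)_i=g_i^Tz\le c_0/\tau$ for all $i$, with $c_0$ independent of $z$ and $\tau$. Since $\alpha^TGu=0$ and $\alpha$ has positive entries, $\|Gu\|=O(1/\tau)$. By injectivity, $\|u\|=O(1/\tau)$ uniformly on $\Omega$. Consequently

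$$R^2\le V(0)\le\frac1{\lambda_m}+O(\tau^{-2}),$$

and the claim follows as $\tau\to\infty$. ∎

The case $\kappa=1$ identifies all Hessians for which the conclusion of Theorem 2.1 holds.

**COROLLARY 3.3.** *Let $A_1,\dots,A_m$ satisfy* (A2). *Problem* (7) *is exact for all $b_i,c_i$ satisfying* (A1) *if and only if, for every $\alpha\in\Theta$, the smallest eigenvalue of $A(\alpha)$ has multiplicity at least $d$. In that case*

$$z_{\rm C}=-A(\bar\alpha)^{-1}b(\bar\alpha)$$

*for every optimal solution $\bar\alpha$ of* (7).

*Proof.* The multiplicity condition says that $\kappa=1$. Apply Theorem 3.2. ∎

For two complex constraints $d=1$, so the condition always holds and we recover Theorem 2.1. The condition also holds for $m\le n$ real balls, and whenever $A_i=I_d\otimes B_i$; compare [3, 18]. The next example has none of these structures.

*Example* 3.1. Let $\Gamma_1,\dots,\Gamma_8$ be real symmetric $16\times16$ Clifford matrices, so that $\Gamma_i^2=I$ and $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$ for $i\ne j$. Put $A_i=2I+\Gamma_i$. For $\alpha\in\Delta$, the eigenvalues of $A(\alpha)$ are $2\pm\|\alpha\|$, each with multiplicity eight. Hence (7) is exact for every strictly feasible intersection of eight real ellipsoids with these Hessians. The $\Gamma_i$ generate the full matrix algebra, so the Hessians have neither a common complex structure nor a common orthogonal block decomposition.

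Theorem 3.1 can also certify exactness for a particular instance when $\kappa>1$.

*Example* 3.2. Write the points of $\mathbb R^4$ as pairs $(u,w)$ of complex numbers, and let $\omega=e^{2\pi\mathrm i/3}$. Consider the three real ellipsoids given by

$$f_j(u,w)=|u-\omega^j/2|^2+|w|^2+\tfrac12\Re(\omega^{-j}w^2)-1,\qquad j=1,2,3 .$$

For $\alpha\in\Delta$ put $\zeta=\sum_j\alpha_j\omega^j$. Then $h(\alpha)=(3+|\zeta|^2)/4$, and the eigenvalues of $A(\alpha)$ are $1-|\zeta|/2,\ 1,\ 1,\ 1+|\zeta|/2$. Thus $\kappa=2$, but $\rho_3^2=\rho_1^2=3/4$. Therefore $R^2=3/4$ and $z_{\rm C}=0$.

A point of $\Omega$ at distance $R$ from the origin makes all three constraints active, which forces $u=w^2/2$. No two such points are antipodal, so the diameter of $\Omega$ is less than $2\rho_3$. Theorem 3.1 therefore cannot be proved in general by exhibiting a long segment in $\Omega$.

*Remark* 3.1. Theorem 3.2(ii) and the necessity in Corollary 3.3 concern the relaxed radius, and they allow arbitrary linear terms. They do not exclude exactness for restricted families of linear terms, such as the one in [11].

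## 4. The truncated relaxation.

By Theorem 3.2, the gap of (7) is unbounded as soon as $d\ge2$, even for ellipsoids. Theorem 3.1 shows that only a few long axes are responsible. We now modify (7) so that it disregards these axes, and we treat them separately.

*Throughout this section we assume that $A_i\succeq0$ for all $i$, in addition to* (A1) *and* (A2). We work over $\mathbb R$; the complex case follows from Remark 2.1.

**4.1. Definition and form.** Let $C$ be either $\mathbb R^n$ or a closed half-space containing a strictly feasible point. For an integer $1\le k\le n$, consider the semidefinite program

$$\begin{array}{ll}\max_{x,S}&\operatorname{tr}S\\ \text{s.t.}&f_i(x)+\operatorname{tr}(A_iS)\le0,\quad i=1,\dots,m,\\ &x\in C,\quad 0\preceq S\preceq\frac{\operatorname{tr}S}{k}I .\end{array} \tag{14}$$

Every feasible pair has $x\in\Omega$ and $\operatorname{tr}(A(\gamma)S)\le h(\gamma)$, so the maximum is attained.

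Let $\Lambda_k(A)=\frac1k\sum_{j\le k}\lambda_j(A)$. Ky Fan's principle [16] states that

$$\Lambda_k(A)=\min\{\operatorname{tr}(AS):0\preceq S\preceq I/k,\ \operatorname{tr}S=1\}. \tag{15}$$

Dualizing the first $m$ constraints of (14) therefore gives the convex problem in $m$ variables

$$\min\Big\{\sup_{z\in C}\big(-f_\alpha(z)\big):\ \Lambda_k(A(\alpha))\ge1,\ \alpha\ge0\Big\}. \tag{16}$$

For $k=1$ and $C=\mathbb R^n$ this is (7). Slater's condition holds in (14) with $S=0$. Hence (14) and (16) have the same value, and the minimum in (16) is attained [6, Proposition 5.3.1].

**DEFINITION 4.1.** *A $k$-truncation on $C$ is a triple $(x,T,W)$ obtained from optimal solutions $(x,S)$ of* (14) *and $\alpha$ of* (16) *as follows: $T=\operatorname{tr}S$, and $W$ is spanned by orthonormal eigenvectors for the $k-1$ smallest eigenvalues of $A(\alpha)$. For $k>n$ we take any $x\in\Omega\cap C$, with $T=0$ and $W=\mathbb R^n$.*

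In all cases $x\in\Omega\cap C$ and $\dim W\le k-1$.

**LEMMA 4.1.** *Every $k$-truncation $(x,T,W)$ on $C$ has the following properties.*

(i) $\|P_{W^\perp}(z-x)\|^2\le T$ *for all $z\in\Omega\cap C$.*

(ii) *If $k\ge m$, then $T\le\frac{k}{k-m+1}R^2$.*

(iii) *If $k\ge2m$, then $V(y)\ge\|x-y\|^2+(1-2m/k)T$ for all $y\in\mathbb R^n$.*

*Proof.* All three statements are immediate for $k>n$, so let $k\le n$.

(i) Feasibility, (15), and equality of the two optimal values give

$$T\le\operatorname{tr}(A(\alpha)S)\le-f_\alpha(x)\le\sup_{z\in C}(-f_\alpha(z))=T .$$

Thus $x$ minimizes $f_\alpha$ on $C$, and $f_\alpha(x)=-T$. For $z\in\Omega\cap C$ we have $\nabla f_\alpha(x)^T(z-x)\ge0$, and hence

$$0\ge f_\alpha(z)\ge-T+(z-x)^TA(\alpha)(z-x).$$

Since $A(\alpha)\succeq0$ and $\lambda_k(A(\alpha))\ge\Lambda_k(A(\alpha))\ge1$, we have $A(\alpha)\succeq P_{W^\perp}$. This proves (i).

(ii) For every $\beta\ge0$ and $j\le k$, feasibility of $(x,S)$ and (15) give

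$$-f_\beta(x)\ge\operatorname{tr}(A(\beta)S)\ge T\Lambda_k(A(\beta))\ge\frac{k-j+1}{k}\,T\,\lambda_j(A(\beta)). \tag{17}$$

Take $j=m$, and use $h(\beta)\ge-f_\beta(x)$ for $\beta\in\Theta$. We obtain $\rho_m^2\ge\frac{k-m+1}kT$, and (ii) follows from Theorem 3.1.

(iii) Let $U$ be the orthogonal complement of the $m$ vectors $A_ix+b_i$. Then $\dim U\ge n-m\ge m$, and

$$f_i(x\pm u)=f_i(x)+u^TA_iu\qquad(u\in U).$$

For $\eta>0$ consider

$$\Omega_\eta=\{u\in U:u^TA_iu+f_i(x)-\eta\le0,\ i=1,\dots,m\}.$$

This system on $U$ is convex and satisfies (A1) and (A2). Its function $h$ takes the value $-f_\beta(x)+\eta$ at each $\beta\in\Delta$ where it is defined.

By Cauchy interlacing [14], the $m$th eigenvalue of the compression of $A(\beta)$ to $U$ is at most $\lambda_{2m}(A(\beta))$. Theorem 3.1 and (17) with $j=2m$ thus show that the squared Chebyshev radius of $\Omega_\eta$ is at least $(1-2m/k)T$. In particular, $\Omega_\eta$ contains a vector of at least this squared norm.

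The sets $\Omega_\eta$ are compact and nested. Letting $\eta\downarrow0$ yields $u$ with $x\pm u\in\Omega$ and $\|u\|^2\ge(1-2m/k)T$. Finally,

$$V(y)\ge\tfrac12\big(\|x+u-y\|^2+\|x-u-y\|^2\big)=\|x-y\|^2+\|u\|^2 .\qquad∎$$

**4.2. An enclosing ball from one truncation.** Every $y\in\Omega$ satisfies $V(y)\le4R^2$, but this gives no computable error bound while $R$ is unknown. A single truncation provides such a bound.

**THEOREM 4.1.** *Suppose that* (A1) *and* (A2) *hold and that all $A_i\succeq0$. Let $q\ge1$ be an integer, and let $(x,T,W)$ be an $(m+q-1)$-truncation on $\mathbb R^n$. For an orthonormal basis $\{v_j\}$ of $W$, let $[a_j-w_j,\,a_j+w_j]$ be the range of $v_j^Tz$ on $\Omega$. Define*

$$\hat y=P_{W^\perp}x+\sum_ja_jv_j,\qquad r^2=T+\sum_jw_j^2 .$$

*Then*

$$R^2\le V(\hat y)\le r^2\le\Big(m-1+q+\frac{m-1}{q}\Big)R^2 .$$

*In particular, $q=1$ gives $r\le\sqrt{2m-1}\,R$, and $q=\lceil\sqrt m\,\rceil$ gives $r\le(\sqrt m+1)R$.*

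*Proof.* For $z\in\Omega$, Lemma 4.1(i) gives

$$\|z-\hat y\|^2=\|P_{W^\perp}(z-x)\|^2+\sum_j(v_j^Tz-a_j)^2\le r^2 .$$

There are at most $m+q-2$ numbers $w_j$, and each is at most $R$. By Lemma 4.1(ii), $T\le(1+(m-1)/q)R^2$. Adding these bounds proves the displayed inequality. For $q=\lceil\sqrt m\,\rceil$ the factor is at most $m+2\sqrt m$. ∎

For either choice of $q$, the computation consists of the primal–dual pair (14), (16), one eigenvalue decomposition, and at most $4m$ linear optimizations over the convex set $\Omega$. Already for $q=1$, the factor is smaller than the factor $m$ obtained from [20] for every $m\ge2$.

**4.3. Arbitrary accuracy.** Fix $0<\varepsilon\le1$, and put

$$\delta=\varepsilon/10,\qquad k=\lceil2m/\delta\rceil .$$

We call $(x,s)$ a *minorant* if $x\in\Omega$, $s\ge0$, and $V(y)\ge\|x-y\|^2+s$ for all $y$. By Lemma 4.1(iii), every $k$-truncation gives the minorant $(x,(1-\delta)T)$.

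A *net* of a subspace is a finite set of its unit vectors such that every unit vector $e$ of the subspace is within distance $\sqrt\delta$ of some member $u$. For this member,

$$u^Te\ge1-\delta/2\ge\sqrt{1-\delta}. \tag{18}$$

In dimension $l\le k$, a net is obtained by normalizing the nonzero points of norm at most two in a cubic grid of mesh $\sqrt{\delta/l}$. By comparison of volumes it has at most $(c_1/\sqrt\delta)^k$ members, where $c_1$ is an absolute constant.

The next procedure either bounds $V(y)$ from above or finds a minorant that is large at $y$. Enumeration along a few nonconvex directions is a familiar device [17]. Here the objective is nonconvex in every direction, and the truncations select the few that need to be enumerated.

**Algorithm TEST.**

**Input:** $y\in\mathbb R^n$ and $\nu>0$.

**Output:** Either the statement $V(y)\le\nu$, or a minorant $(x,s)$ with $\|x-y\|^2+s\ge(1-3\delta)\nu$.

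1. Start a list with the single node $(\mathbb R^n,0)$.
2. While the list is nonempty, remove a node $(C,j)$ and do the following.
   - (a) If $C$ contains no strictly feasible point, go to the next node.
   - (b) Compute a $k$-truncation $(x,T,W)$ on $C$.
   - (c) If $\|x-y\|^2+T\ge(1-2\delta)\nu$, return $(x,(1-\delta)T)$ and stop.
   - (d) Otherwise put $W'=W+\operatorname{span}\{x-y\}$. For each $u$ in a net of $W'$, add the node
   $$\Big(\big\{z:u^T(z-y)\ge\sqrt{(j+1)\delta\nu}\big\},\ j+1\Big).$$
3. Report that $V(y)\le\nu$.

Step 2(a) is decided by the convex problem $\min_{z\in C}\max_if_i(z)$.

**LEMMA 4.2.** *The output of Algorithm* TEST *is correct, and the algorithm processes $2^{O(m\delta^{-2}\log(1/\delta))}$ nodes.*

*Proof.* At a node $(C,j)$, the inclusion $x\in C$ gives $\|x-y\|^2\ge j\delta\nu$. If step 2(d) is reached, then

$$(j+2)\delta\nu\le\|x-y\|^2+2\delta\nu<\nu-T. \tag{19}$$

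In particular $(j+2)\delta<1$. All nodes therefore have level $j<1/\delta$. Each node has at most $(c_1/\sqrt\delta)^k$ children, which gives the stated count.

A pair $(x,s)$ returned in step 2(c) is a minorant, and

$$\|x-y\|^2+s\ge(1-\delta)(1-2\delta)\nu\ge(1-3\delta)\nu .$$

Suppose that step 3 is reached although some $z\in\Omega$ has $\|z-y\|^2>\nu$. We claim that every level has a node whose set contains $z$ in its interior. Since the levels are bounded, this is a contradiction.

The claim holds at level zero. Let $(C,j)$ be such a node. By convexity, $(1-\theta)z+\theta\tilde z$ is strictly feasible, and it lies in $C$ for small $\theta>0$. The node is thus not discarded, and it reaches step 2(d).

Since $W'$ contains both $W$ and $x-y$, Lemma 4.1(i) gives

$$\|P_{W'^\perp}(z-y)\|^2=\|P_{W'^\perp}(z-x)\|^2\le T .$$

By (19),

$$\|P_{W'}(z-y)\|^2>\nu-T>(j+2)\delta\nu .$$

Apply (18) to the direction of $P_{W'}(z-y)$. Some member $u$ of the net has $u^T(z-y)>0$ and

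$$\big(u^T(z-y)\big)^2>(1-\delta)(j+2)\delta\nu>(j+1)\delta\nu ,$$

where the last step uses $(j+2)\delta<1$. The corresponding child contains $z$ in its interior, which proves the claim. ∎

We combine the minorants by a weighted version of the core-set iteration of Bădoiu, Har-Peled, and Indyk [2].

**Algorithm CENTER.**

**Input:** The functions $f_1,\dots,f_m$ and $\varepsilon\in(0,1]$.

**Output:** A center $\hat y$ and a radius $r$.

1. Obtain $(\hat y,r)$ from Theorem 4.1 with $q=1$. Let $\mathcal M=\{(x_0,0)\}$ for some $x_0\in\Omega$.
2. Compute the minimizer $y$ and the minimum $\mu$ of
$$M(y)=\max_{(x,s)\in\mathcal M}\big(\|x-y\|^2+s\big).$$
3. If $\mu\ge(1-5\delta)r^2$, return $(\hat y,r)$ and stop.
4. Run TEST with $y$ and $\nu=(1-\delta)r^2$. If it reports $V(y)\le\nu$, replace $(\hat y,r)$ by $(y,\sqrt\nu)$. Otherwise add the returned minorant to $\mathcal M$. Go to step 2.

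**THEOREM 4.2.** *Suppose that* (A1) *and* (A2) *hold, that all $A_i\succeq0$, and that $0<\varepsilon\le1$. With its convex subproblems solved exactly, Algorithm* CENTER *returns $(\hat y,r)$ such that*

$$R^2\le V(\hat y)\le r^2\le(1+\varepsilon)R^2,\qquad\|\hat y-z_{\rm C}\|^2\le\varepsilon R^2 .$$

*It uses $2^{O(m\varepsilon^{-2}\log(2/\varepsilon))}$ convex programs and eigenvalue decompositions, each of size polynomial in $n$, $m$, and $1/\varepsilon$. The implied constant is absolute.*

*Proof.* Throughout the algorithm $M\le V$ and $V(\hat y)\le r^2$. Hence

$$0\le\mu\le R^2\le r^2 .$$

At termination $r^2\le R^2/(1-\varepsilon/2)\le(1+\varepsilon)R^2$. The bound on $\|\hat y-z_{\rm C}\|$ then follows from (9). It remains to count the iterations.

Initially $r^2\le(2m-1)R^2$, and each replacement multiplies $r^2$ by $1-\delta$. There are thus at most $\delta^{-1}\ln(2m)$ replacements.

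Suppose instead that a minorant $(x,s)$ is added. Since step 3 did not stop the algorithm,

$$\|x-y\|^2+s\ge(1-3\delta)(1-\delta)r^2\ge(1-4\delta)r^2\ge\mu+\delta R^2 .$$

The optimality condition in step 2 places $y$ in the convex hull of the points occurring in $\mathcal M$. Thus $y\in\Omega$ and $\|x-y\|\le2R$.

Let $y'$ and $\mu'$ be the next minimizer and minimum. Strong convexity of the old function $M$, as in (9), gives

$$\mu'\ge\mu+\|y'-y\|^2 .$$

The new minorant gives

$$\mu'\ge\|x-y'\|^2+s\ge\mu+\delta R^2-4R\|y'-y\| .$$

Use the first inequality if $\|y'-y\|\ge\delta R/5$, and the second otherwise. In both cases $\mu'\ge\mu+\delta^2R^2/25$. Since $0\le\mu\le R^2$, at most $25/\delta^2$ minorants are added.

Each iteration calls TEST at most once. Lemma 4.2 with $\delta=\varepsilon/10$ now gives the stated count. ∎

For fixed $\varepsilon$, the number of convex programs is polynomial in $n$ even when $m$ grows like $\log n$. The methods of [7, 8] depend more favorably on $\varepsilon$, but their polynomial bounds require $m$ to be fixed.

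## 5. Conclusion.

Under the assumptions of Beck and Eldar, the worst-case gap of the relaxed Chebyshev problem with given Hessians is exactly the eigenvalue ratio $\kappa$, for any number of real or complex constraints. The exactness found in [5] occurs because a complex eigenvalue has real multiplicity two, which matches the number of constraints. For convex constraints, the semiaxis bound behind this result also yields enclosing balls within the factors $\sqrt m+1$ and $1+\varepsilon$, independently of the dimension and the data. We do not claim that the first of these factors, or the number of convex programs needed for the second, is optimal. A finite-precision analysis of the algorithms is not given here.
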